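# Scheduling Light Mixed-Criticality Tasks with Degraded Quality Guarantees: The Optimal Speedup Factor Is 1 + Θ(u)

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dual-criticality implicit-deadline sporadic tasks on one preemptive processor, where low-criticality tasks keep a reduced budget after a mode switch. The utilization tests for EDF-VD and for dual-rate fluid scheduling need a speedup of 4/3, however small the individual tasks are. We give a test whose loss depends on $u$, the largest high-mode utilization of a high-criticality task. Its speedup factor is at most $1+\min\{\sqrt{2u},Ku\}$ for a large absolute constant $K$, with no restriction on periods or budget ratios. No online algorithm achieves less than $1+u/3$, so the optimal factor is $1+\Theta(u)$. If all high-criticality tasks have the same budget ratio, the optimal factor is $1+u-O(u^{3/2})$. Our algorithms use processor sharing, which can be removed at an arbitrarily small cost in speed. The test also covers the elastic mixed-criticality model.

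## I. Introduction

A mixed-criticality (MC) system runs functions of different importance on one platform, and each critical task has both an optimistic and a pessimistic execution-time estimate [2]. The classical model drops all low-criticality tasks once an optimistic estimate is exceeded. The imprecise mixed-criticality (IMC) model [3] keeps them running with smaller budgets.

Liu et al. [1] gave a utilization test for IMC systems under EDF-VD. They bounded its speedup factor by a function $f(\alpha,\lambda)$ of two utilization ratios, whose maximum is 4/3. No online algorithm has a better bound over all task sets [4]. However, the instance that shows this contains one critical task that can occupy the whole processor. When the same load is divided among many small tasks, the test of [1] gives the same answer as before.

This paper determines, up to a constant factor, how much capacity must really be lost. Let $U$ be the larger of the total utilizations in the two modes, and let $u$ be the largest high-mode utilization of a high-criticality task. For dual-criticality implicit-deadline tasks on one processor, our contributions are as follows.

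- We prove that $U+\sigma\le1$ is a sufficient test, where $\sigma\le\min\{\sqrt{2u},Ku\}$ (Theorem 1). If the high-criticality tasks share one budget ratio, $\sigma$ is at most the largest overrun utilization of a single task. Combined with fluid rates, the test accepts every task set that the test of [1] accepts (Proposition 1).
- We obtain the speedup factor $1+\sigma$ (Theorem 2). It is below 4/3 whenever $u<1/18$, and whenever $u<1/3$ if the ratio is common.
- We prove that every online algorithm needs speed $1+u/(1+2/\sqrt{\lfloor1/u\rfloor})$ (Theorem 3). This matches the order of the general bound and the leading constant of the common-ratio bound.

Our constant is $K=235300$. The linear bound therefore settles the order of growth only; the other two bounds are the ones to use numerically. All upper bounds allow processor sharing, and hold without it at any strictly greater speed.

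Section II reviews earlier work and Section III fixes the model. Section IV derives the test and Section V the speedup factors. Section VI treats elastic tasks, Section VII compares the bounds numerically, and Section VIII concludes.

## II. Related Work

Baruah et al. [4], [5] proved that EDF-VD has speedup factor 4/3 for classical dual-criticality tasks and that this is optimal in the worst case. Liu et al. [1] extended the upper bound to IMC and elastic tasks.

Fluid algorithms instead give each task one rate per mode [6], [7]. Baruah, Burns and Guo [8] and Pathan [9] adapted them to degraded service, again with factor 4/3. Multi-rate fluid scheduling [10] and demand-based tests [11], [12] use the periods to accept more task sets. To our knowledge, none of this work proves a factor that tends to 1 with the task utilizations.

We borrow several ideas. Serving low-criticality tasks at fixed rates follows [8]. Virtual deadlines and the busy-interval argument follow [4], and our lower bound extends the adversary of [4] to many tasks. Lemma 2 is a form of limited-preemption EDF [13]. Lemma 3 uses the method of pessimistic estimators [14], and Lemma 6 rounds with a running surplus, in the spirit of [15].

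## III. Preliminaries

### A. Task Model

Task $\tau_i$ releases jobs at least $T_i$ apart, each due $T_i$ after its release. It has budgets $C_i^{LO}$ and $C_i^{HI}$. A high-criticality (HI) task has $0<C_i^{LO}\le C_i^{HI}$, and a low-criticality (LO) task has $C_i^{LO}\ge C_i^{HI}\ge0$.

Let $u_i^y=C_i^y/T_i$, and let $U_x^y$ be the sum of $u_i^y$ over the tasks of criticality $x$. Put
$$U^{LO}=U_{LO}^{LO}+U_{HI}^{LO},\qquad U^{HI}=U_{LO}^{HI}+U_{HI}^{HI},\qquad U=\max\{U^{LO},U^{HI}\}.$$
For HI tasks we write
$$a_i=u_i^{LO},\qquad c_i=u_i^{HI},\qquad \delta_i=c_i-a_i,\qquad \rho_i=c_i/a_i,$$
and we let $A=\sum a_i$, $C=\sum c_i$ and $u=\max c_i$. We call $\rho_i$ the *ratio* of $\tau_i$.

A HI job $J$ inherits the parameters of its task. It has release time $r_J$, deadline $d_J$, and budgets $w_J=C^{LO}$ and $m_J=C^{HI}$. For a set $Y$ of jobs, $w(Y)$ and $m(Y)$ are the sums of these budgets.

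### B. Execution Semantics

The system switches from low mode to high mode when a HI job has executed $w_J$ without finishing. If this never happens, every job must be able to execute $C^{LO}$ by its deadline. Otherwise every job must be able to execute $C^{HI}$ by its deadline.

An online algorithm learns releases and completions only when they occur. A clairvoyant algorithm knows them in advance, so it succeeds on a unit-speed processor exactly when $U\le1$. Speedup factors are measured against this condition, as in [1].

We allow the processor to be shared among jobs at arbitrary rates. Appendix III removes this assumption.

### C. An Illustrative Example

Take ten HI tasks with $a_i=0.03$ and $c_i=0.09$, and let $U_{LO}^{LO}=0.6$ and $U_{LO}^{HI}=0.03$. The test of [1] requires either $C+U_{LO}^{LO}\le1$ or
$$\frac{A}{1-U_{LO}^{LO}}\le\frac{1-C-U_{LO}^{HI}}{U_{LO}^{LO}-U_{LO}^{HI}}.\tag{1}$$
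Here (1) reads $0.75\le0.07/0.57$, and both conditions fail by a wide margin.

The test must allow for all ten jobs being almost complete when one of them overruns. A scheduler can avoid that state by finishing the jobs one at a time. Theorem 1 charges for only one overrun, $\sigma=0.06$, and accepts the task set because $0.93+0.06\le1$.

## IV. Schedulability Analysis

### A. From Low Mode to High Mode

A *reference schedule* is an online schedule of the HI jobs in which each job needs exactly $w_J$. It depends only on the release times, so it can be simulated at run time. Let $e_J(t)$ be the work it has done on $J$ by time $t$, and let $f_J$ be the completion time of $J$. Let $X(t_0,D)$ be the set of HI jobs with $t_0\le r_J$ and $d_J\le D$.

**Definition 1.** A reference schedule is *$(\sigma_1,\sigma_2)$-safe* if, for every release pattern, it uses speed at most $A+\sigma_1$, meets all deadlines, and satisfies
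$$\sum_{J\in X(t_0,D),\ f_J>t}\big(m_J-e_J(t)\big)\le C(D-t)+\sigma_2(D-t_0)\tag{2}$$
for all $t_0\le t\le D$.

By taking limits from the left in $t$, inequality (2) also holds with $f_J\ge t$ in place of $f_J>t$.

**Lemma 1.** *If a $(\sigma_1,\sigma_2)$-safe reference schedule exists and $U+\sigma_1+\sigma_2\le1$, then the task set is schedulable online.*

*Proof.* Serve each LO task at rate $u_i^{LO}$ in low mode and $u_i^{HI}$ in high mode. Since $u_i^{LO}\ge u_i^{HI}$, all LO jobs receive what they are owed.

In low mode, give each HI job its rate in the reference schedule. Any rate assigned to a job that has already finished goes to the pending HI job with the earliest deadline, together with an additional rate $\sigma_2$. In high mode, run the HI jobs by EDF at rate $C+\sigma_2$. The total rate never exceeds 1.

If there is no switch, each HI job finishes by $f_J$. Suppose the switch occurs at $t$ and a HI deadline $D$ is missed. Every job with $f_J<t$ has finished within $w_J$, since otherwise the switch would have come earlier. Hence $D\ge t$.

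Let $t_0<D$ be the latest instant at which all HI jobs released before $t_0$ with deadline at most $D$ are finished. A job of $X=X(t_0,D)$ is pending throughout $(t_0,D)$.

If $t_0\ge t$, then $X$ receives at least $C(D-t_0)\ge m(X)$ by time $D$. If $t_0<t$, then $X$ receives at least
$$\sum_{J\in X}e_J(t)+\sigma_2(t-t_0)+(C+\sigma_2)(D-t).$$
By (2), this is at least $\sum_{J\in X,\,f_J<t}w_J+\sum_{J\in X,\,f_J\ge t}m_J$. In both cases $X$ receives its whole demand by $D$, a contradiction. ∎

### B. Tasks with a Common Ratio

**Lemma 2.** *If all HI tasks have the same ratio $\rho$, there is a $(0,\max_i\delta_i)$-safe reference schedule.*

*Proof.* Let $b_J(t)=(w_J-e_J(t))/a_J$, and give job $J$ the virtual deadline
$$\hat d_J(t)=\min_{r_J\le s\le t}\{s+b_J(s)\}.$$
It starts at $d_J$, is constant while $J$ waits, and never increases. Run the pending job with the earliest virtual deadline at speed $A$. Break ties in favor of a job that has already started.

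*Remaining work.* Fix $t\le D$. We claim that the jobs with deadline at most $D$, including those not yet released, have at most $A(D-t)$ work left at $t$.

Let $s$ be the supremum of the times before $t$ at which the processor is idle or runs a job with $\hat d_J>D$. Put $s=0$ if there is no such time. Every job released before $s$ and unfinished at $s$ has $d_J>D$. Among these jobs, only the one running just before $s$ can run in $(s,t)$, and only if its virtual deadline reaches $D$ at $s$. In that case it has exactly $a_J(D-s)$ work left, and its task has no job in $X(s,D)$.

This job and $X(s,D)$ together need at most $A(D-s)$ after $s$. They receive $A(t-s)$ by time $t$, which proves the claim. Taking $t=D$ shows that all deadlines are met.

*Partial work.* Suppose $J'$ starts while an already started job $J$ is unfinished. Then $d_{J'}<\hat d_J$. So $J$ has not run since $r_{J'}$ and will not run until $J'$ finishes. Since $\hat d_J\le r_{J'}+b_J$, we get $T_{J'}<b_J$.

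The started, unfinished jobs $J_1,J_2,\dots$, in order of starting, therefore satisfy
$$e_{J_j}/a_{J_j}=T_{J_j}-b_{J_j}\le T_{J_j}-T_{J_{j+1}},$$
where the final term is zero for the last job. Summing from the first of them that lies in $X(t_0,D)$ gives $\sum e_J/a_J\le D-t_0$ over the unfinished jobs of $X(t_0,D)$.

Finally, $m_J-e_J=\rho(w_J-e_J)+\delta_Je_J/a_J$. The two bounds and $\rho A=C$ give (2). ∎

### C. Tasks with Arbitrary Ratios

Applying Lemma 2 to each ratio separately costs one overrun per ratio. We now construct a reference schedule that costs $O(u)$ in total.

While jobs are arriving, it pays to favor high ratios. Doing so may, however, use up the jobs with late deadlines, which are the only ones able to use late capacity. We therefore hold some jobs back. We also finish a few jobs of each ratio range early. Their surplus pays for the errors in that range, so that errors do not accumulate over ranges.

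**Batches.** For each $\ell=(5/4)^j$ with $j\in\mathbb Z$, the HI tasks with $12\ell\le T_i<15\ell$ form a *class*. Cut time into cells of length $\ell$. The jobs of one class released in one cell form a *batch* $G$.

Until Lemma 7 we fix a batch and rescale time so that its cell is $[0,1)$. Then
$$12\le T_J<15,\qquad 12\le d_J<16,\qquad m_J\le15u.$$
For $Y\subseteq G$, let $a_Y(s)$ and $c_Y(s)$ be the sums of $a_J$ and $c_J$ over the jobs of $Y$ with $r_J\le s<d_J$. Let $A_G=\sum_{J\in G}a_J$.

**Bands and seeds.** *Band* $k\ge0$ consists of the jobs of $G$ with $2^k\le\rho_J<2^{k+1}$. These jobs have $w_J\le15u/2^k$.

Take the jobs of a band in order of release. A job is a *seed* if the earlier jobs of the band have $\sum c_J<22u$. The seeds of band $k$ thus satisfy
$$\sum a_J\le23u/2^k,\qquad \sum w_J\le345u/2^k.$$
If the band contains a non-seed, its seeds also satisfy $\sum m_J\ge264u$.

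Each non-seed is labeled *front* or *rear* at its release. For a job of band $k$, put $z_J=2^ka_J/u\in(0,1]$ and $\varphi_J=\rho_J/2^k-1\in[0,1)$.

**Lemma 3.** *The labels can be chosen online so that the following holds in each band at all times. Let $N$ be the non-seeds released so far, $F$ the front jobs among them, and $R$ the rear jobs. There is a function $\varepsilon\ge0$ with $\int_{12}^{16}\varepsilon\le28$ such that, for every $g(\varphi)=(\beta+\gamma\varphi)^+$ with $\beta\le1$ and $|\gamma|\le1$,*
$$\sum_Nz_Jg(\varphi_J)\le3\sum_Fz_Jg(\varphi_J)+7,\tag{3}$$
$$\sum_{N,\,d_J>s}z_Jg(\varphi_J)\le3\sum_{R,\,d_J>s}z_Jg(\varphi_J)+\varepsilon(s)\qquad(12\le s<16).\tag{4}$$

The proof is in Appendix I. From now on $F$ denotes the front jobs of all bands.

**The front server.** During $[0,2)$ a server executes the seeds and front jobs. It always works on the highest band that has such a job pending. Within that band it continues a started job if there is one. Otherwise it starts a seed, or, if no seed is pending, a front job of highest ratio. A front job thus starts only after all seeds of its band are finished.

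Front jobs run at rate $a_G(t)$. Seeds run at rate $A_{\rm cl}-A_{G'}$ during $[0,1)$ and at rate $A_G$ during $[1,2)$. Here $A_{\rm cl}$ is the sum of $a_i$ over the class, and $G'$ is the batch of the preceding cell. The batches $G$ and $G'$ come from disjoint sets of tasks. Hence seeds run at rate at least $A_G$, and the front servers of one class together never use more than $A_{\rm cl}$.

Fix $t\in[0,2]$. Let $G_t$ be the jobs released by $t$, let $\mathrm{Fin}$ be those the server has finished by $t$, and let $V=G_t\setminus\mathrm{Fin}$. Call a band *paid* if it has a non-seed in $G_t$ and all its seeds are in $\mathrm{Fin}$. Let $p$ be the number of paid bands, and let $M$ be the sum of $m_J$ over the seeds in $\mathrm{Fin}$. Then
$$M\ge264up.\tag{5}$$

**Lemma 4.** *For every $t\in[0,2]$,*
$$m(\mathrm{Fin})\ge\int_0^tc_G+\tfrac23M-58up-2760u.$$
*For $t=2$ we also have $w(\mathrm{Fin})\ge\int_0^2a_G-58u$.*

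*Proof.* Define a step function $L_0(s)$ as follows. It is $0$ if the server is idle, and $2^{k+1}$ if it runs a seed of band $k$. If it runs a front job, $L_0(s)$ is the highest ratio of a pending front job. No pending seed or front job has ratio above $L_0(s)$.

For $s<t$, let $L(s)=\min_{s\le s'<t}L_0(s')$. This function is nondecreasing. Looking at an instant where the minimum is attained gives two facts.

(a) A seed or front job released by $s$ with $\rho_J>L(s)$ lies in $\mathrm{Fin}$.

(b) If band $k$ has a non-seed released by $s$ and $L(s)<2^{k+1}$, then band $k$ is paid.

Put $H(s)=\sum_{r_J\le s}a_J(\rho_J-L(s))^+$. We have
$$c_G(s)\le2H(s)+\begin{cases}\sum_{J\in G:\ \rho_J<2^{k+2}}c_J&\text{if a seed of band $k$ runs at $s$,}\\ L(s)\,a_G(s)&\text{otherwise.}\end{cases}\tag{6}$$
The first case holds because $L(s)\le2^{k+1}$, so that $\rho_J\ge2^{k+2}$ implies $\rho_J\le2(\rho_J-L(s))$. We integrate the three terms over $[0,t)$.

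*The term $2H$.* Apply (3) with $g(\varphi)=(1+\varphi-L(s)/2^k)^+$. By (a), (b) and the monotonicity of $L$,
$$H(s)\le\sum_{\text{seeds in Fin}}c_J+3\sum_{J\in F,\ r_J<t}a_J\big(\rho_J-L(r_J)\big)^++7up.$$
Since $t\le2$ and $T_J\ge12$,
$$2\int_0^tH\le\frac M3+\sum_{J\in F,\ r_J<t}w_J\big(\rho_J-L(r_J)\big)^++28up.\tag{7}$$

*Times when a seed runs.* The seeds of band $k$ run for total time at most $345u/(2^kA_G)$. The sum of $2^{-k}$ over all $k$ with $2^{k+2}>\rho_J$ is at most $8/\rho_J$. These times therefore contribute at most
$$\frac{345u}{A_G}\sum_{J\in G}\frac{8c_J}{\rho_J}=2760u.$$

*Other times.* When the server is idle, $L=0$. The remaining contribution is $\sum_{J\in F}\int L\,de_J$, where $e_J$ here counts the server's work on $J$ before $t$. For each started front job $J$, we bound
$$Q_J=\int L\,de_J+w_J\big(\rho_J-L(r_J)\big)^+.$$

Suppose $\rho_J>L(r_J)$. By (a), $J$ is finished. While $J$ is pending we have $L_0\ge\rho_J$, so $L$ stays equal to $L(r_J)$. Hence $Q_J=m_J$.

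Suppose instead that $\rho_J\le L(r_J)$, and let $J$ be in band $k$. When $J$ starts, $L_0=\rho_J$, and so $L=\rho_J$. While $J$ runs, $L$ lies in $[2^k,2^{k+1})$. Thus $Q_J\le m_J+w_J\omega_J$, where $\omega_J$ is the increase of $L$ over the times at which $J$ runs. Jobs of one band do not interleave, so their $\omega_J$ sum to at most $2^k$. Their terms $w_J\omega_J$ therefore sum to at most $15u$.

Each band has at most one started, unfinished job, and only paid bands have started front jobs. Hence $\sum Q_J\le m(\mathrm{Fin}\cap F)+30up$. Together with (6) and (7), this gives
$$\int_0^tc_G\le m(\mathrm{Fin}\cap F)+M/3+58up+2760u.$$
The first claim follows because $m(\mathrm{Fin})=m(\mathrm{Fin}\cap F)+M$.

For the second claim, let $s$ be an instant at which the server is idle. All seeds and front jobs released by $s$ are finished. By (3) with $g=1$, summed over the bands, the work done by $s$ is at least
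$$4\big(a_G(s)-14u\big)^+\ge\int_0^sa_G-28u.$$
After its last idle instant, the server works at rate at least $a_G$. At most $\sum_k15u/2^k=30u$ of its work goes to jobs that are unfinished at time 2. ∎

Next we show that the unfinished jobs can fill the capacity of the batch after time 12.

**Lemma 5.** *For every $t\in[0,2]$ there are step functions $x_J\ge0$, for $J\in V$, supported on $[12,d_J)$ and with $\int x_J\le w_J$, such that*
$$\sum_J\rho_Jx_J(s)\le c_{G_t}(s)\quad(s\ge12),\qquad \int_{12}^{16}\Big|a_{G_t}-\sum_Jx_J\Big|\le296u,\tag{8}$$
$$m(V)-\int_{12}^{16}\sum_J\rho_Jx_J\le\int_t^{12}c_{G_t}+2760u.\tag{9}$$

*Proof.* In an unpaid band, put $x_J=a_J$ on $[12,d_J)$ for every unfinished job. Only seeds can be finished in such a band.

In a paid band $k$, fix $s$ and consider the target $v=\sum_{N,\,d_J>s}z_J(1,\varphi_J)$ and the convex set
$$Z=\Big\{\sum_{R,\,d_J>s}\xi_Jz_J(1,\varphi_J):0\le\xi_J\le3\Big\}.$$
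By duality, the $\ell_1$-distance from $v$ to $Z$ equals
$$\max_{|\beta|,|\gamma|\le1}\Big[\sum_{N,\,d_J>s}z_J(\beta+\gamma\varphi_J)-3\sum_{R,\,d_J>s}z_J(\beta+\gamma\varphi_J)^+\Big],$$
which is at most $\varepsilon(s)$ by (4).

Take a nearest point and put $x_J(s)=\xi_Ja_J$ for the rear jobs and $x_J(s)=0$ for all other jobs. Then $\sum\rho_Jx_J$ is within $u\varepsilon(s)$ of $c_N(s)$, and $\sum x_J$ is within $u\varepsilon(s)/2^k$ of $a_N(s)$. If the first sum exceeds $c_N(s)$, scale all $x_J(s)$ down until it equals $c_N(s)$. This changes the second sum by at most $u\varepsilon(s)/2^k$. Also $\int x_J\le3\cdot4a_J\le w_J$.

The first part of (8) now holds. In the second part, band $k$ contributes at most $56u/2^k$ through $\varepsilon$ and $92u/2^k$ through its finished seeds. These sum to at most $296u$.

A finished seed contributes at most $4c_J\le m_J/3$ to $\int_{12}^{16}c_{G_t}$. Therefore
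$$\int_{12}^{16}\Big(c_{G_t}-\sum_J\rho_Jx_J\Big)\le M/3+28up.$$
Now use $m(V)=\int_0^{16}c_{G_t}-m(\mathrm{Fin})$ and Lemma 4. The left side of (9) is at most
$$\int_t^{12}c_{G_t}+2760u+86up-M/3,$$
and (5) completes the proof. ∎

The following lemma turns rates into virtual deadlines. Its proof is in Appendix II.

**Lemma 6.** *Let finitely many jobs have step functions $x_J\ge0$ supported on $[2,d_J)$ with $\int x_J=w_J$. Then there are times $y_J\in[2,d_J]$ such that, for all $2\le t\le D$,*
$$\sum_{y_J\le t}w_J\le\int_2^t\sum_Jx_J+\max_Jw_J,\qquad \sum_{y_J>t,\ d_J\le D}m_J\le\int_t^D\sum_J\rho_Jx_J+\max_Jm_J.$$

**Lemma 7.** *Every task set has a $(216800u,\,18500u)$-safe reference schedule.*

*Proof. Construction.* At time 1 the whole batch is known, and so is the behavior of its front server up to time 2. Apply Lemma 5 with $t=2$. Extend each $x_J$ by a constant on $[2,12)$ so that $\int x_J=w_J$.

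The functions $a_G$ and $c_G$ are constant on $[2,12)$. By (9), the total excess of $\sum\rho_Jx_J$ over $c_G$ on this interval is at most $2760u$. By (8) and Lemma 4, the total excess of $\sum x_J$ over $a_G$ on it is at most $296u+58u$. Lemma 6 and (8) thus give times $y_J$, for $J\in V$, with
$$\sum_{y_J\le t}w_J\le\int_2^ta_G+665u,\qquad \sum_{y_J>t,\ d_J\le D}m_J\le\int_t^Dc_G+2775u\tag{10}$$
for all $2\le t\le D$.

The part of $J\in V$ that the front server will leave undone is released as a *piece* at time 1, with deadline $y_J$. The reference schedule has speed $A+216800u$. It gives the front servers of all batches their rates, which total at most $A$. It runs the pieces by EDF on the remaining capacity.

*Deadlines.* If a piece missed its deadline, there would be an interval $I$ whose capacity is exceeded by the front-server work in $I$ plus the pieces with windows inside $I$. We bound this demand class by class.

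A class with $\ell>|I|$ has no piece inside $I$, so it demands at most $A_{\rm cl}|I|$.

Consider a class with $\ell\le|I|$. A batch whose span $[0,16]$ lies inside $I$ demands exactly $\int_Ia_G$. At most 32 other batches have positive demand, namely those with an endpoint of $I$ in $(0,16)$. For these, the seeds add at most $690u$ to the rate $a_G$ of the front server, and (10) bounds the pieces. In the original time units, each demands at most $\int_Ia_G+1355u\ell$.

We have $\sum_Ga_G\le A_{\rm cl}$ at all times, and $\sum_{\ell\le|I|}\ell\le5|I|$. The total demand is therefore at most $(A+32\cdot5\cdot1355u)|I|$, which is the capacity of $I$. Hence $f_J\le y_J\le d_J$ for every job with a piece. All other jobs finish by time 2 of their batch.

*Inequality (2).* We claim that every batch satisfies, in its own time units,
$$\sum_{J\in G,\ f_J>t,\ d_J\le D}m_J\le\int_t^Dc_G+2775u,\tag{11}$$
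and that the error term is needed only for $0<t<16$.

Jobs released at or after $t$ are covered by their own share of the integral. This settles $t\le0$, and for $t\ge16$ the sum is empty. For $2\le t<16$, use (10).

For $0<t<2$ it remains to count the jobs of $V$, and we may assume $D\ge12$. Use Lemma 5 at this $t$. After time $D$, its functions $x_J$ are nonzero only for jobs with $d_J>D$. Hence, by (8) and (9),
$$\sum_{J\in V,\ d_J\le D}m_J\le m(V)-\int_D^\infty\sum_J\rho_Jx_J\le\int_t^Dc_{G_t}+2760u.$$
This proves (11).

Only classes with $12\ell\le D-t_0$ have jobs in $X(t_0,D)$. In each of them, at most 16 batches need the error term. Summing (11) gives (2) with $\sigma_2=16\cdot2775u\cdot5/12=18500u$. ∎

### D. The Test

Let $K=235300$ and
$$\sigma=\min\Big\{\ \sum_{\rho}\ \max_{i:\,\rho_i=\rho}\delta_i,\quad\sqrt{2uC},\quad Ku\ \Big\},$$
where the sum runs over the distinct ratios of the HI tasks.

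**Theorem 1.** *A dual-criticality implicit-deadline IMC task set is schedulable online on one processor with sharing if*
$$\max\{U^{LO},U^{HI}\}+\sigma\le1.\tag{12}$$
*If the inequality is strict, ordinary preemptive scheduling suffices.*

*Proof.* For the first term of $\sigma$, run one copy of the schedule of Lemma 2 for each ratio. The speeds and the inequalities (2) add, so Lemma 1 applies.

For the second term, let $q=\lceil\sqrt{2C/u}\,\rceil$. Raise each $C_i^{LO}$ of a HI task until $a_i/c_i$ is the next multiple of $1/q$, leaving exact multiples unchanged. This can only postpone the switch, which is harmless because LO tasks receive more service in low mode. It raises $U^{LO}$ by at most $C/q\le\sqrt{uC/2}$. The first term for the modified task set is at most
$$u\sum_{j=1}^q(1-j/q)=u(q-1)/2\le\sqrt{uC/2}.$$

The third term follows from Lemmas 1 and 7. The last statement is proved in Appendix III. ∎

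A few heavy HI tasks need not determine $u$, because they can be served separately.

**Proposition 1.** *Give some HI tasks rates $\theta_i^{LO}\le\theta_i^{HI}$ with $a_i/\theta_i^{LO}+\delta_i/\theta_i^{HI}\le1$. Test (12) remains sufficient if these rates replace their utilizations in $U^{LO}$ and $U^{HI}$, and $\sigma$ is computed from the other HI tasks alone. This extended test accepts every task set accepted by the test of [1].*

*Proof.* Serve the chosen tasks at these rates, as in [6]. A job that has executed $e\le w_J$ at the switch finishes within $e/\theta_i^{LO}+(m_J-e)/\theta_i^{HI}\le T_i$. The proof of Lemma 1 does not depend on which job causes the switch, so it applies to the other tasks.

For the last claim, put $B=1-U_{LO}^{LO}$ and $S=1-U_{LO}^{HI}$. Either condition of [1] implies $S\ge C$ and $A(S-B)\le B(S-C)$. Give all HI tasks the rates of [7], [8]:
$$\theta_i^{HI}=\kappa c_i,\qquad\theta_i^{LO}=\frac{\kappa a_ic_i}{a_i+(\kappa-1)c_i},\qquad\kappa=S/C.$$
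These rates satisfy the hypothesis, and $\sum\theta_i^{HI}=S$. The expression for $\theta_i^{LO}$ is concave and homogeneous in $(a_i,c_i)$, hence superadditive. Thus $\sum\theta_i^{LO}\le AS/(A+S-C)\le B$. ∎

## V. Speedup Factor

**Theorem 2.** *Every clairvoyantly schedulable task set is schedulable online at speed $1+\sigma$ with sharing, and at every greater speed without sharing. Here $\sigma\le\min\{\sqrt{2u},Ku\}$, and $\sigma\le u(1-1/\rho)$ if all HI tasks have ratio $\rho$.*

*Proof.* We have $C\le U\le1$. At speed $s$, both $U$ and $\sigma$ are divided by $s$. So (12) holds for $s=1+\sigma$, and holds strictly for larger $s$. ∎

By Proposition 1, the extended test has speedup factor at most $\min\{f(\alpha,\lambda),1+\sigma\}$, where $f$ is the function of [1].

**Theorem 3.** *Let $0<u\le1$, $n=\lfloor1/u\rfloor$ and $0\le\eta<u/(1+2/\sqrt n)$. There is a clairvoyantly schedulable task set, whose HI tasks are identical and have $c_i=u$, that no online algorithm schedules at speed $1+\eta$, even with sharing.*

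*Proof.* Put $a=(u-\eta)/2$. Take $n$ HI tasks with period 1 and budgets $a$ and $u$. Add one LO task with period $\epsilon$, where $1/\epsilon$ is a large integer, and with utilizations $1-na$ and $1-nu$. Then $U^{LO}=U^{HI}=1$. All tasks release jobs periodically from time 0, and LO jobs use their full budgets.

Suppose an online algorithm is correct at speed $1+\eta$. First let every HI job need $a$. Let $t\le1$ be the first instant at which a HI job has received $a$, and let $t'=\epsilon\lfloor t/\epsilon\rfloor$. The LO jobs due by $t'$ have received their low-mode budgets. Therefore $(1+\eta)t\ge a+(1-na)t'$, which gives
$$t'\ge\frac{a-\epsilon}{\eta+na}-\epsilon.$$

Now let every HI job need $u$. The algorithm behaves identically up to time $t$. By time 1 it must do work at least
$$nu+(1-na)t'+(1-nu)(1-t')=1+n(u-a)t'.$$
Hence $\eta\ge n(u-a)t'$.

If this were possible for arbitrarily small $\epsilon$, we would have $\eta(\eta+na)\ge na(u-a)$. By the choice of $a$, this says $\eta^2\ge n(u-\eta)^2/4$, contrary to the bound on $\eta$. ∎

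**Corollary 1.** *Let $s^*(u)$ be the optimal online speedup factor for dual-criticality implicit-deadline IMC task sets on one processor with all $c_i\le u$. Then*
$$1+u/3\le s^*(u)\le1+Ku\qquad(0<u\le1).$$
*If the HI tasks must share a common ratio, the optimal factor is $1+u-O(u^{3/2})$ as $u\to0$.*

For $u=1$, Theorem 3 recovers the lower bound 4/3 of [4].

## VI. Extension to the Elastic Mixed-Criticality Model

In the elastic model [16], a LO task keeps its budget after the switch but stretches its period to $T_i^{max}\ge T_i$. As in [1], the window of a job that spans the switch is stretched too, and we put $u_i^{HI}=C_i^{LO}/T_i^{max}$.

**Theorem 4.** *With processor sharing, (12) is a sufficient test for elastic task sets. Every elastic task set with $U\le1$ is schedulable at speed $1+\sigma$.*

*Proof.* Use the algorithm of Lemma 1. A LO job whose window ends before the switch receives rate $u_i^{LO}$ for time $T_i$. Every other LO job receives rate at least $u_i^{HI}$ for time $T_i^{max}$. The rates available to HI jobs are unchanged, so the proofs of Theorems 1 and 2 apply. ∎

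## VII. Numerical Comparison

The earlier tests gain nothing from small $u$. Take $n$ HI tasks with $a_i=1/(3n)$ and $c_i=1/n$, and let $U_{LO}^{LO}=2/3$ and $U_{LO}^{HI}=0$.

At speed $s$, condition (1) becomes $(s-1)(s-2/3)\ge2/9$, that is, $s\ge4/3$. For dual-rate fluid scheduling, equal rates are best by convexity. They require
$$\frac{1/3}{s-2/3}+\frac{2/3}{s}\le1,$$
which again means $s\ge4/3$. Theorem 2 needs only speed $1+2/(3n)$.

The table evaluates the worst-case bounds, with upper bounds rounded up and lower bounds rounded down. The third column is the smaller of $4/3$ and $1+\sqrt{2u}$.

| $u$ | Tests of [1], [8] | This paper, any ratios | This paper, common ratio | Lower bound |
|---|---|---|---|---|
| 0.2 | 1.334 | 1.334 | 1.200 | 1.105 |
| 0.1 | 1.334 | 1.334 | 1.100 | 1.061 |
| 0.05 | 1.334 | 1.317 | 1.050 | 1.034 |
| 0.01 | 1.334 | 1.142 | 1.010 | 1.008 |
| 0.001 | 1.334 | 1.045 | 1.001 | 1.0009 |

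We have not measured acceptance ratios or run-time overheads.

## VIII. Conclusions

For dual-criticality implicit-deadline IMC tasks on one processor, the worst-case cost of not knowing whether an overrun will occur is proportional to the utilization of one HI task. The optimal speedup factor is $1+\Theta(u)$, and it is $1+u-O(u^{3/2})$ for a common ratio. We leave open whether the leading constant is also 1 for arbitrary ratios.

## References

[1] D. Liu, J. Spasic, G. Chen, N. Guan, S. Liu, T. Stefanov, W. Yi. EDF-VD scheduling of mixed-criticality systems with degraded quality guarantees. arXiv:1605.01302, 2016.

[2] S. Vestal. Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance. RTSS, 2007.

[3] A. Burns, S. Baruah. Towards a more practical model for mixed criticality systems. WMC, 2013.

[4] S. Baruah et al. The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems. ECRTS, 2012.

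[5] S. Baruah et al. Preemptive uniprocessor scheduling of mixed-criticality sporadic task systems. J. ACM 62(2), 2015.

[6] J. Lee et al. MC-Fluid: Fluid model-based mixed-criticality scheduling on multiprocessors. RTSS, 2014.

[7] S. Baruah, A. Easwaran, Z. Guo. MC-Fluid: Simplified and optimally quantified. RTSS, 2015.

[8] S. Baruah, A. Burns, Z. Guo. Scheduling mixed-criticality systems to guarantee some service under all non-erroneous behaviors. ECRTS, 2016.

[9] R. M. Pathan. Improving the quality-of-service for scheduling mixed-criticality systems on multiprocessors. ECRTS, 2017.

[10] S. Ramanathan, A. Easwaran, H. Cho. Multi-rate fluid scheduling of mixed-criticality systems on multiprocessors. arXiv:2003.05168.

[11] P. Ekberg, W. Yi. Bounding and shaping the demand of generalized mixed-criticality sporadic task systems. Real-Time Systems 50(1), 2014.

[12] D. Liu et al. Scheduling analysis of imprecise mixed-criticality real-time tasks. IEEE Trans. Computers 67(7), 2018.

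[13] S. Baruah. The limited-preemption uniprocessor scheduling of sporadic task systems. ECRTS, 2005.

[14] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. JCSS 37(2), 1988.

[15] D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. Math. Programming 62, 1993.

[16] H. Su, D. Zhu. An elastic mixed-criticality task model and its scheduling algorithm. DATE, 2013.

## Appendix I: Proof of Lemma 3

For $\xi\in[0,1]$, define
$$N_\xi^1=N,\qquad N_\xi^2=\{J\in N:\varphi_J>\xi\},\qquad N_\xi^3=\{J\in N:\varphi_J<\xi\}.$$
For $Y\in\{F,R\}$ and $P\subseteq N$, let $\Delta_Y(P)=\sum_{J\in P}z_J\big(\tfrac13-\mathbf 1[J\in Y]\big)$. Consider the potential
$$\Phi=\sum_{j=1}^3\int_0^1\Big(e^{\Delta_F(N_\xi^j)}+\frac14\int_{12}^{16}e^{\Delta_R(N_\xi^j\cap\{d_J>s\})}\,ds\Big)d\xi.$$
Initially $\Phi=6$.

If a new job is labeled by a fair coin, each exponential is multiplied in expectation either by 1 or by $\frac12(e^{z_J/3}+e^{-2z_J/3})$. The latter is convex in $z_J$, equals 1 at 0, and is less than 1 at 1. So one of the two labels does not increase $\Phi$, and we choose it. Thus $\Phi\le6$ at all times.

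Put
$$\varepsilon(s)=3\sum_{j=1}^3\int_0^1\Delta_R\big(N_\xi^j\cap\{d_J>s\}\big)^+d\xi.$$
Since $x^+\le e^{x-1}$ and $18/e<7$, we obtain
$$3\sum_{j=1}^3\int_0^1\Delta_F(N_\xi^j)^+d\xi\le7,\qquad\int_{12}^{16}\varepsilon\le28.$$

Each admissible $g$ is monotone and 1-Lipschitz on $[0,1]$, with minimum at most 1. It can therefore be written as
$$g(\varphi_J)=\sum_{j=1}^3\int_0^1g_j(\xi)\,\mathbf 1[J\in N_\xi^j]\,d\xi,\qquad0\le g_j\le1.$$
Finally, $\sum_Pz_J-3\sum_{P\cap Y}z_J=3\Delta_Y(P)$. Integrating this identity against the $g_j$ gives (3) and (4). ∎

## Appendix II: Proof of Lemma 6

*A nested schedule.* Number the jobs $1,\dots,n$ by nonincreasing ratio, and let $X_k=x_1+\dots+x_k$. We build a schedule $\Pi_k$ of the first $k$ jobs that runs one job at a time at rate $X_k$, starting from the empty schedule $\Pi_0$.

After $d_k$, the schedule $\Pi_k$ agrees with $\Pi_{k-1}$. In $[2,d_k)$ it first does the work that $\Pi_{k-1}$ does there, in the same order, and then does job $k$. This fills the capacity exactly and delays no work. So every $\Pi_k$ meets its deadlines.

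Let $e_J$ be the work done on $J$ by time $t$ in $\Pi_n$. No work is later in $\Pi_n$ than in $\Pi_k$, so
$$\sum_{j\le k,\ d_j\le D}(w_j-e_j)\le\int_t^DX_k.$$
Multiply by $\rho_k-\rho_{k+1}$, with $\rho_{n+1}=0$, and sum over $k$. This gives
$$\sum_{d_J\le D}\rho_J(w_J-e_J)\le\int_t^D\sum_J\rho_Jx_J.\tag{13}$$

Lay out the work of $\Pi_n$ along a line in order of execution. The *span* of a job is the half-open segment from its first work to its last. Job $k$ was inserted as one block, so no job $j<k$ has work inside its span. The two spans are therefore disjoint, or the span of $k$ lies inside that of $j$. In the second case $j$ has work after $d_k$ in $\Pi_{k-1}$, so $d_j>d_k$.

Hence the jobs whose spans contain a given position form a chain $J_1,\dots,J_\nu$, listed from the outside in. Along the chain, ratios are nonincreasing and deadlines are decreasing.

*Marking.* We place one mark for each job, treating outer jobs first. At a given position, the *surplus* of a job is $w_J-e_J$ if its mark has been reached, and $-e_J$ otherwise.

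Let $h_J$ be the total surplus, at the start of $J$, of the jobs whose spans enclose that of $J$. These surpluses do not change within the span of $J$. Mark $J$ at the first position, from its start on, where $e_J=\min\{h_J,w_J\}$. Let $y_J$ be the first time at which $\Pi_n$ reaches this mark. Then $y_J\le d_J$.

For a chain, let $E_j$ be the total surplus of $J_1,\dots,J_j$, with $E_0=0$. Then $h_{J_j}=E_{j-1}$. If the mark of $J_j$ has not been reached, then $0<E_j\le E_{j-1}$. If it has, then $E_{j-1}\le e_{J_j}<w_{J_j}$, and so $0<E_j\le w_{J_j}$. By induction every $h_J$ is nonnegative, and
$$0\le E_j\le\max_{i\le j}w_{J_i}.\tag{14}$$

*The two bounds.* Take the chain at the position reached at time $t$. Jobs outside it have surplus zero. Therefore
$$\sum_{y_J\le t}w_J=\int_2^tX_n+E_\nu,$$
and (14) gives the first bound.

The chain members with deadline at most $D$ form a suffix $J_q,\dots,J_\nu$. If the suffix is empty, (13) gives the second bound directly. Otherwise
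$$\sum_{y_J>t,\ d_J\le D}m_J=\sum_{d_J\le D}\rho_J(w_J-e_J)-\sum_{j=q}^\nu\rho_{J_j}(E_j-E_{j-1}).$$
Summation by parts and (14) show that the last sum is at least $-\rho_{J_q}E_{q-1}$. Every earlier job of the chain has ratio at least $\rho_{J_q}$, so (14) also gives $\rho_{J_q}E_{q-1}\le\max_Jm_J$. Together with (13), this proves the second bound. ∎

## Appendix III: Removing Processor Sharing

Suppose (12) is strict. Choose $q>0$ so small that it still holds when every period and relative deadline is shortened by $3q$. Simulate our algorithm on the shortened task set with the actual release times, assuming that each job needs exactly its low-mode budget.

In the real slot $[(j+1)q,(j+2)q)$, execute one after another the amounts that the simulation assigned in $[jq,(j+1)q)$. Idle in place of any job that has already finished.

Suppose some HI jobs turn out to overrun in this slot. Finish the slot, and let $t$ be the earliest simulated instant at which one of them reached its low-mode budget. Redo the simulation from $t$, with the switch at $t$ and with every job not completed before $t$ needing its high-mode budget. Follow the new simulation with a lag of two slots.

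All work is delivered within $3q$ of its simulated time, so the original deadlines are met. Each slot contains finitely many preemptions. ∎
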